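# A short proof of the validity of conditionalized multiple testing procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditionalized multiple testing procedure drops the $p$-values above a fixed $\lambda$, divides the others by $\lambda$, and passes them to an ordinary procedure. Ellis, Pecanka and Goeman showed that this preserves error control when the null $p$-values are independent and supra-uniform. We derive their theorem from one identity: a rescaled null $p$-value is distributed as $\max(U,V)$, where $U$ is standard uniform and the independent variable $V$ alone decides whether the hypothesis is dropped. We also make explicit a convention about the false hypotheses without which the theorem fails. Finally, we give a short proof of the same authors' bivariate normal result.

## 1. Introduction

Tests of interval hypotheses often produce many $p$-values close to 1, and an ordinary multiple testing procedure (MTP) pays for each of them. Ellis, Pecanka and Goeman (2018, henceforth EPG) and Zhao, Small and Su (2019) proposed to keep only the $p$-values that are at most $\lambda$, and to compensate by dividing them by $\lambda$. The main theorem of EPG states that, under independence, this preserves control of the family-wise error rate (FWER), the false discovery rate (FDR), or any other decision rate.

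The proofs known to us all condition on the selection event. This is the route of EPG, who refer to Wollan and Dykstra (1986) for a similar argument, and of Zhao et al. (2019, Proposition 1). It reappears in the selective inference treatments of Goeman and Solari (2024) and Sood (2024). Written out in full, it splits the sample space into orthants and sets aside those of probability zero. It then verifies that the conditional law on each remaining orthant is a product, and that the rescaled factors are again supra-uniform.

In this paper we replace these steps by a representation of the $p$-values in which selection and testing use separate sources of randomness. The law of the data given selection is never computed. Sections 2 and 3 state the theorem, Section 4 treats two questions of dependence, and the proofs are collected in the Appendix.

## 2. Conditionalized tests and decision rates

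An MTP $\mathcal P$ is a measurable rule that assigns a set of rejected hypotheses to each finite vector of $p$-values. Let $\mathcal T\subseteq\{1,\dots,m\}$ index the true hypotheses. For brevity we call a $p$-value *true* or *false* according to its hypothesis. For fixed $\lambda\in(0,1]$, put $S=\{i:p_i\le\lambda\}$. The *conditionalized* procedure $\mathcal P^\lambda$ applies $\mathcal P$ to $(p_i/\lambda)_{i\in S}$ and rejects nothing outside $S$.

A *decision rate* $D$ is the expectation of a loss determined by the decisions. For a rejected set $A$, the loss is $\mathbf 1\{A\cap\mathcal T\neq\emptyset\}$ for the FWER and $|A\cap\mathcal T|/\max(|A|,1)$ for the FDR. As is implicit in EPG, dropped hypotheses add nothing to the loss, and the empty family has loss zero.

## 3. Error control for independent tests

**Definition 1** (supra-uniformity). A $p$-value with distribution function $F$ is *supra-uniform* if $F(x)/x$ is nondecreasing on $(0,1]$.

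EPG write this condition as $P(p<\gamma\mid p\le t)\le\gamma/t$ for $\gamma\le t$, that is, $F(\gamma-)\le\gamma F(t)/t$. The two forms agree because $F$ is right-continuous. Zhao et al. (2019) call the property uniform validity. In the language of stochastic orders, $p$ dominates $U(0,1)$ in the reversed hazard rate order (Keilson and Sumita, 1982; Shaked and Shanthikumar, 2007, Section 1.B).

The statement in EPG mentions only the true $p$-values, so a convention about the false hypotheses is needed. There are two natural choices.

- **(A)** The family is fixed, and the vector of false $p$-values is independent of the vector of true ones.
- **(B)** The set of true hypotheses is fixed, and the false hypotheses are unrestricted. Both their $p$-values and which of them are in the family may depend on the true $p$-values.

Convention (A) covers the independent test statistics for which EPG announce the theorem. Convention (B) is the one under which their proof proceeds, since their orthants constrain only the true $p$-values. We prove the theorem under both.

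**Theorem 1** (EPG, Theorem 1). *Let $\alpha\in(0,1)$ and $\lambda\in(0,1]$, and adopt either (A) or (B) throughout. If $D_{\mathcal P}\le\alpha$ whenever the true $p$-values are independent and supra-uniform, then $D_{\mathcal P^\lambda}\le\alpha$ whenever the true $p$-values are independent and supra-uniform.*

The proof is in Appendix A.1. It writes $p_i/\lambda=\max(U_i,V_i)$ and holds the $V_i$ fixed, after which $\mathcal P^\lambda$ is just $\mathcal P$ applied to a nonrandom set of true hypotheses. Reading a monotone ratio of distribution functions as the law of an independent left-censoring variable is a familiar device in reliability theory (for background, see Block, Savits and Singh, 1998). Our contribution is its use here.

Under (A) the proof invokes the premise only with constant false $p$-values. It therefore also covers the version in which all $m$ $p$-values are mutually independent, and in particular the procedure of Benjamini and Hochberg (1995). The Holm, Hochberg and Hommel procedures satisfy the premise even under (B), because they reject a true hypothesis only if the Simes test of the true $p$-values rejects.

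## 4. FWER control under dependence

### 4.1 Dependent false $p$-values: a counterexample

One might try to read Theorem 1 in a third way, with arbitrary false $p$-values but with the premise required only for fixed families. That statement is false.

**Proposition 1.** *For all $\alpha,\lambda\in(0,1)$ there is an MTP $\mathcal P$ with the following properties. It controls the FWER and FDR at level $\alpha$ on every fixed family with supra-uniform true $p$-values, under any dependence. Yet $\mathcal P^\lambda$ controls neither rate for some family whose true $p$-values are independent and standard uniform.*

The reason is that the false $p$-values can steer $\mathcal P$ through the length of its input. Appendix A.2 shows that requiring $\mathcal P$ to be symmetric does not rescue the statement.

### 4.2 Two positively dependent $p$-values

The conditionalized Bonferroni procedure (CBP) rejects $H_i$ if $p_i\le\lambda\alpha/\max(|S|,1)$. Proposition 1 of EPG states that it controls the FWER for two nonnegatively correlated standard normal statistics. Their proof uses three lemmas for three regions of $(\alpha,\lambda)$, involving differentiation in the correlation and numerical estimates. One inequality suffices, and it needs only positive regression dependence in the sense of Lehmann (1966).

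**Proposition 2.** *Let $m=2$ and let $p_1,p_2$ be standard uniform. Suppose that $P(p_j>y\mid p_i=x)$ is nondecreasing in $x$ for all $y$ and $i\ne j$. Then the CBP has FWER at most $\alpha$, for all $\alpha\in(0,1)$ and $\lambda\in(0,1]$.*

Let $p_i=1-\Phi(X_i)$, with $(X_1,X_2)$ standard bivariate normal with correlation $\rho\in[0,1)$. Then
$$P(p_j>y\mid p_i=x)=\Phi\left(\frac{\rho\,\Phi^{-1}(x)-\Phi^{-1}(y)}{\sqrt{1-\rho^2}}\right),$$
and for $\rho=1$ this probability is $\mathbf 1\{x>y\}$. Both are nondecreasing in $x$, so the result of EPG is a special case.

## 5. Discussion

The orthant argument is itself short, and like ours it ends by averaging. What the present proof removes is the verification that the assumptions survive selection. EPG record only that the conditional marginals dominate $U(0,1)$ stochastically, whereas their premise calls for supra-uniformity, so a complete version of their argument needs a further step. In our proof there is no partition, no exceptional null event, and no such inheritance to establish. The variables $U_i$ keep their original law throughout.

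The proof also shows how little of the premise is used. Under (A), it is enough that $\mathcal P$ be valid when the false $p$-values are constants and each true $p$-value is the maximum of a constant and its own independent uniform variable.

We do not settle the conjecture of EPG that the CBP is valid for any number of nonnegatively correlated normal statistics.

## Appendix A. Proofs

### A.1 Independence case

*Proof of Theorem 1.* For $i\in\mathcal T$, let $F_i$ be the distribution function of $p_i$, and put
$$G_i(x)=\frac{F_i(\lambda x)}{\min(x,1)},\qquad x>0 .$$
This function is right-continuous, is nondecreasing by supra-uniformity, and equals 1 for $x\ge1/\lambda$. It is therefore the distribution function of a variable $V_i\ge0$. Take $U_i\sim U(0,1)$, with all the $U_i$ and $V_i$ independent. Then
$$P\big(\max(U_i,V_i)\le x\big)=\min(x,1)\,G_i(x)=P(p_i/\lambda\le x),\qquad x>0,$$
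so we may assume that
$$p_i/\lambda=\max(U_i,V_i),\qquad i\in\mathcal T .$$
The false part of the data is drawn from its law given the true $p$-values. Under (A) it is thus independent of $(U,V)$.

Fix $V=v$, and under (A) fix the false $p$-values as well. Since $U_i\le1$, the true hypotheses passed to $\mathcal P$ form the nonrandom set $\{i\in\mathcal T:v_i\le1\}$. Their $p$-values $\max(U_i,v_i)$ are independent, and they are supra-uniform because their ratio $F(x)/x$ is $\mathbf 1\{x\ge v_i\}$. By the premise, the expected loss is at most $\alpha$. Integrating over the fixed variables gives $D_{\mathcal P^\lambda}\le\alpha$. ∎

### A.2 Counterexample

*Proof of Proposition 1.* Choose $n$ with $1-(1-\lambda\alpha)^n>\alpha$. Let $\mathcal P$ reject the hypothesis in position $n$ of its input if there is one and its $p$-value is at most $\alpha$, and let it reject nothing else. On a fixed family it tests at most one fixed hypothesis, so its FWER and FDR are at most $\alpha$.

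Take $n-1$ false hypotheses, followed by $n$ true ones with independent uniform $p$-values. If some true $p$-value is at most $\lambda\alpha$, let $j\in\{1,\dots,n\}$ be the position of the first such value among the retained true $p$-values. Set the first $n-j$ false $p$-values to 0 and the others to 1. If there is no such true $p$-value, set all the false ones to 1.

In the first case the small true $p$-value lands in position $n$, and its hypothesis is the only one rejected. In the second case nothing is rejected. Hence the FWER and FDR of $\mathcal P^\lambda$ both equal $1-(1-\lambda\alpha)^n>\alpha$. ∎

For a symmetric example, let $\mathcal P$ be Hochberg's procedure on inputs of length at most 2, and the step-down Šidák procedure on longer inputs. Each controls the FWER on fixed families with independent supra-uniform true $p$-values, whatever the false ones are. Let $p_1,p_2$ be true, independent and uniform. Let the false $p_3$ be 1 if $\max(p_1,p_2)\le\lambda\alpha$, and 0 otherwise.

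Put $s=1-\sqrt{1-\alpha}<\alpha$. For $\lambda<1$, a false rejection occurs if $\max(p_1,p_2)\le\lambda\alpha$. One also occurs if $\max(p_1,p_2)\le\lambda$ and $\min(p_1,p_2)\le\lambda s$. The union of these events has probability $\lambda^2\{\alpha+(\alpha-s)^2\}$, which exceeds $\alpha$ for $\lambda$ near 1.

### A.3 Bivariate case

*Proof of Proposition 2.* Put $a=\lambda\alpha/2\le\frac12$ and $u=1-\lambda$. A rejection requires either $\min(p_1,p_2)\le a$, or $a<p_i\le2a$ and $p_j>\lambda$ for some $i\neq j$.

The function $P(p_2\le a\mid p_1=x)$ is nonincreasing and has average $a$ over $(0,1]$. Its average over $(0,a]$ is therefore at least $a$. This gives a quadrant bound that EPG also use:
$$P(\min(p_1,p_2)\le a)\le 2a-a^2 .$$

The function $P(p_j>\lambda\mid p_i=x)$ is nonnegative and nondecreasing, with integral $u$. Its average over $(a,2a]$ is thus at most its average over $(a,1]$, which is at most $u/(1-a)$. Hence
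$$\mathrm{FWER}\le 2a-a^2+\frac{2au}{1-a}
=\alpha-a^2+\frac{\alpha\,u(a-u)}{1-a}\le\alpha-\frac{a^2}{2}.$$
The equality uses $2a=\alpha(1-u)$. The last step uses $u(a-u)\le a^2/4$ and $\alpha/(1-a)\le2$. ∎
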